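# What Diagonalisation SGD Forgets: Accuracy Schedules as Truncated Backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonalisation SGD (DSGD) optimises the expectation of a discontinuous program by replacing its if-statements with sigmoids that sharpen during the run. With step sizes $1/k$ and accuracy coefficients $k^{-a}$ it is known to be correct for $a<1/\ell$, where $\ell$ is the nesting depth of the guards. We ask what it computes for larger $a$. For generic programs with polynomial guards, and away from the transition points $a=1,\frac12,\dots,\frac1\ell$, we prove that it follows backpropagation with every path through more than $1/a$ guards deleted. Hence the exponent $1/\ell$ is sharp, threshold networks lose their layers one at a time, and programs that all compute $\frac12\|z\|^2$ can make DSGD follow arbitrary polynomial vector fields. For Adam no schedule is slow enough: whenever the accuracy coefficient tends to zero, all paths through guards are deleted.

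## 1 INTRODUCTION

This paper concerns the problem

$$\operatorname{argmin}_\theta\; g(\theta),\qquad g(\theta):=\mathbb E_{s\sim\mathcal D}\big[[\![F]\!](\phi_\theta(s))\big],$$

where $F$ is a program with if-statements and $\phi_\theta$ is a reparameterisation. Variational inference for probabilistic programs has this form. Differentiating under the expectation gives the *plain* reparameterisation estimator, which overlooks the jumps of $[\![F]\!]$ and is therefore biased (Lee et al., 2018).

**Diagonalisation.** Khajwal et al. (2023) replace each if-statement with a sigmoid of width $\eta$, the *accuracy coefficient*. The DSGD algorithm of Wagner et al. (2024) lets $\eta$ tend to zero while SGD runs. For step sizes $1/k$ they prove correctness when $\eta_k\asymp k^{-a}$ with $0<a<1/\ell$. Their experiments combine such schedules with Adam (Kingma and Ba, 2015).

The restriction on $a$ comes from a variance bound, and the bias of the estimator tends to zero under every schedule. One might therefore expect a faster schedule merely to make the run noisier. In fact the run can settle at a wrong point.

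**Example 1.1.** For an expression $H$ let $\mathrm{sg}_0(H):=H$ and

$$\mathrm{sg}_j(H):=\mathbf{if}\ \mathrm{sg}_{j-1}(H)<0\ \mathbf{then}\ {-1}\ \mathbf{else}\ 1 .$$

The programs $F_\ell:=\frac12z^2-\frac12\mathrm{sg}_\ell(z)$, $\ell\ge1$, all denote the same function. Up to sign and an additive constant, it is the running example of Wagner et al. Let $z=\theta+s$, where $\theta\in[-1,1]$ and $s$ has the standard normal density $\mathcal N$. Then $g'(\theta)=\theta-\mathcal N(\theta)$, so $g$ is strictly convex with minimiser $\theta^*\approx0.372$. We will see that, almost surely,

- DSGD converges to $\theta^*$ if $a<1/\ell$, and to $0$ if $a>1/\ell$;
- Adam converges to $0$ for every schedule $\eta_k\to0$, however slow.

The point $0$ is where the mean of the plain estimator vanishes.

**Contributions.** We determine what diagonalisation computes when it does not compute the gradient. Sorting the paths of backpropagation by the number of guards they cross, we obtain a decomposition

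$$\nabla g=b_0+b_1+\dots+b_\ell$$

in which $b_0$ is the mean of the plain estimator. Our main result (Theorem 5.4) states that DSGD follows $\sum_{j<1/a}b_j$, whereas Adam behaves asymptotically as if it were given the plain estimator. The partial sums depend on the program text and need not be gradients (Theorem 6.2).

The technical core is a geometric inequality (Proposition 5.1). It shows that the paths through $j$ guards obey the moment bounds of a spike of height $\eta^{-j}$ that occurs with probability $\eta^j$. In particular, the first moment of the estimator stays bounded as $\eta\to0$, at any depth.

**Related Work.** Wagner et al. (2024), and earlier Andrieu et al. (2007) for a single mollified indicator, give sufficient conditions on the schedule. The closest observation to ours is due to Shekhovtsov (2021). He shows that a Gumbel-Softmax gradient at temperature $\tau$ is appreciable only with probability of roughly $\tau$, notes that this becomes $\tau^L$ for $L$ layers, and warns against annealing to small temperatures. Friede and Niepert (2021) observe weak gradients in the early components of such models. To our knowledge, the limiting dynamics and the thresholds between them have not been identified before.

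That Adam discounts rare large gradients is the idea behind the counterexamples of Reddi et al. (2018). The vector field that describes Adam was introduced by Dereich and Jentzen (2024) for a fixed estimator with more than two bounded moments. Our estimator changes at every step and its variance diverges.

Two devices in our proofs are classical: parametrising a monotone graph by the sum of its coordinates (Minty, 1962), and bounding the volume of a tame set by counting points in fibres (see Yomdin and Comte, 2004).

## 2 PROBLEM SETUP

We use the calculus of Wagner et al. (2024):

$$F::=z_i\mid \mathrm{op}(F,\dots,F)\mid \mathbf{if}\ F<0\ \mathbf{then}\ F\ \mathbf{else}\ F .$$

Each primitive $\mathrm{op}$ is smooth, and it and its partial derivatives are polynomially bounded. An expression denotes a function $[\![F]\!]:\mathbb R^n\to\mathbb R$. In the *smoothing* $[\![F]\!]_\eta$, a conditional whose guard has value $y$ averages its then- and else-branch with weights $1-\sigma_\eta(y)$ and $\sigma_\eta(y)$, where $\sigma_\eta(y):=1/(1+\exp(-y/\eta))$.

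The *nesting depth* of a variable is $0$. For a compound expression it is the largest depth of an immediate subexpression, where a guard counts with its depth plus one.

**Assumption 2.1.** The parameter space $\Theta\subset\mathbb R^m$ is a compact box with non-empty interior, and $\mathcal D$ is a Schwartz density on $\mathbb R^n$. The map $(\theta,s)\mapsto\phi_\theta(s)$ is smooth, and it and its partial derivatives are polynomially bounded. Each $\phi_\theta$ is a diffeomorphism of $\mathbb R^n$, and $\inf_{\theta,s}|\det \mathbf J_s\phi_\theta(s)|>0$.

We study iterations

$$\theta_{k+1}=\Pi_\Theta(\theta_k-\gamma_kU_k),\qquad \sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty,$$

with deterministic $\gamma_k>0$ and accuracy coefficients $\eta_k\in(0,1]$ that tend to $0$. Wagner et al. omit the projection $\Pi_\Theta$ and make no claim about runs that leave $\Theta$. The two versions agree until that happens. Let

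$$X^\eta(\theta,s):=\nabla_\theta\,[\![F]\!]_\eta(\phi_\theta(s)).$$

*DSGD* takes $U_k:=X^{\eta_k}(\theta_k,s_k)$ with independent $s_k\sim\mathcal D$.

**Adam.** Fix a batch size $B$ and constants $\varepsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Let $Y^\eta(\theta,\xi)$ be the average of $X^\eta(\theta,\cdot)$ over a batch $\xi\sim\mathcal D^{\otimes B}$. For independent batches $\xi_k$ put $Y_k:=Y^{\eta_k}(\theta_k,\xi_k)$, and put $Y_k:=0$ for $k\le0$. *Diagonalised Adam* takes $U_k:=\Psi(Y_k,Y_{k-1},\dots)$, where, coordinate by coordinate,

$$\Psi(y_0,y_1,\dots):=\frac{(1-\beta_1)\sum_i\beta_1^iy_i}{\varepsilon+\sqrt{(1-\beta_2)\sum_i\beta_2^iy_i^2}} .$$

The usual bias corrections multiply these bounded coordinates by factors that tend to $1$, so they affect none of our results.

**Following a Vector Field.** A *window* is an interval $W$ of indices with $\sum_{k\in W}\gamma_k\le1$. For a sequence $(\zeta_k)$ let

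$$\operatorname{err}(\zeta_k):=\lim_{k_0\to\infty}\ \sup_{\min W\ge k_0}\Big\|\sum_{k\in W}\gamma_k\zeta_k\Big\| .$$

This quantity is subadditive, is at most $\limsup_k\|\zeta_k\|$, and vanishes if $\sum_k\gamma_k\zeta_k$ converges. A run *follows* a continuous field $v:\Theta\to\mathbb R^m$ if $\operatorname{err}(U_k-v(\theta_k))=0$ almost surely.

This is the hypothesis of the ODE method of Kushner and Clark (1978), under which late stretches of the run approximate the projected flow of $\dot\theta=-v(\theta)$. We only need the following consequence, proved in Appendix A.

**Lemma 2.2.** Suppose a run follows $v$. Let $p\in\Theta$, and suppose that $(\theta^{(r)}-p^{(r)})\,v^{(r)}(\theta)>0$ whenever $\theta^{(r)}\neq p^{(r)}$. Then $\theta_k^{(r)}\to p^{(r)}$ almost surely.

**Problem Statement.**

> Given $F$ and the schedules $(\gamma_k)$ and $(\eta_k)$, which vector fields do DSGD and diagonalised Adam follow?

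## 3 DECOMPOSING THE SMOOTHED GRADIENT

List the expressions that occur as guards in $F$ as $H_1,\dots,H_N$, in order of size and without repetitions. Write $i\prec i'$ if $H_i$ occurs as a guard inside $H_{i'}$. If $F$ has nesting depth $\ell$, every chain in this order has at most $\ell$ elements.

Introduce a *bit* $u_i\in[0,1]$ for each guard, and replace every conditional with guard $H_i$ by the average of its branches with weights $1-u_i$ and $u_i$. This turns $F$ into a smooth function $f(z,u)$. It turns $H_i$ into a smooth function $G_i(z,u)$ that involves only the bits below $i$. Define recursively

$$y_i:=G_i(z,u^\eta),\qquad u_i^\eta:=\sigma_\eta(y_i),\qquad d_i:=\sigma_\eta'(y_i)=u_i^\eta(1-u_i^\eta)/\eta .$$

Then $[\![F]\!]_\eta(z)=f(z,u^\eta(z))$. Likewise $[\![F]\!](z)=f(z,u^0(z))$, where $u_i^0:=\mathbf 1[G_i(z,u^0)\ge0]$. The chain rule gives

$$\nabla[\![F]\!]_\eta(z)=\sum_{S}h_S(z,u^\eta)\prod_{i\in S}d_i .$$

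The sum is over chains $S=\{i_1\prec\dots\prec i_j\}$, with $h_\emptyset:=\nabla_zf$ and otherwise

$$h_S:=\nabla_zG_{i_1}\cdot\frac{\partial G_{i_2}}{\partial u_{i_1}}\cdots\frac{\partial G_{i_j}}{\partial u_{i_{j-1}}}\cdot\frac{\partial f}{\partial u_{i_j}} .$$

Thus $X^\eta=X_0^\eta+\dots+X_\ell^\eta$, where the term of *order* $j$,

$$X_j^\eta(\theta,s):=\mathbf J_\theta\phi_\theta(s)^{\top}\sum_{|S|=j}h_S(z,u^\eta)\prod_{i\in S}d_i\qquad\text{at } z=\phi_\theta(s),$$

collects the backpropagation paths that cross exactly $j$ guards. The plain estimator is $X^0(\theta,s):=\mathbf J_\theta\phi_\theta(s)^\top\nabla_zf(z,u^0)$.

**Regular Programs.** The *cone* of a guard $i'$ is $\mathcal C=\{i:i\preceq i'\}$. A *state* of $\mathcal C$ is a point $(z,u)\in\mathbb R^n\times[0,1]^{\mathcal C}$ such that, for all $i\in\mathcal C$, we have $u_i=0$ if $G_i(z,u)<0$ and $u_i=1$ if $G_i(z,u)>0$. A bit is *fractional* if $0<u_i<1$.

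**Definition 3.1.** $F$ is *regular* if all $G_i$ are polynomials and the following holds at every state of every cone $\mathcal C$: the functions $G_i$, $i\in\mathcal C$, that vanish at the state have linearly independent gradients with respect to $z$ and the fractional bits.

Primitives outside guards need not be polynomials. Guards that share no cone may have the same zero set.

**Example 3.2.** For $F_\ell$ we have $G_1=z$ and $G_i=2u_{i-1}-1$ for $i\ge2$. If $G_i=0$ with $i\ge2$, then $u_{i-1}=\frac12$ is fractional. So the vanishing guards involve different admissible variables, and $F_\ell$ is regular. Only its terms of orders $0$ and $\ell$ are non-zero.

The next two facts are proved in Appendix B.

**Proposition 3.3 (Genericity).** Suppose all $G_i$ are polynomials. For almost every $c\in\mathbb R^N$, replacing each guard $H_i$ by $H_i-c_i$ yields a regular program.

**Lemma 3.4.** If $F$ is regular, there is an open set of full measure on which $u^0$ is locally constant, and on which $u^\eta\to u^0$ and $d_i\to0$ locally uniformly as $\eta\to0$.

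## 4 DIAGONALISATION WITH RARE TERMS

We first analyse both optimisers for any estimator $X^\eta=\sum_{j=0}^\ell X_j^\eta$ with the following properties. From now on $C$ denotes constants that do not depend on $\theta$, $\eta$ or $k$.

- **(O1)** As $\eta\to0$, $\mathbb E_s[X_j^\eta(\theta,s)]$ converges uniformly on $\Theta$ to a continuous field $b_j(\theta)$.
- **(O2)** $\mathbb E_s\|X_j^\eta(\theta,s)\|^q\le C\eta^{j(1-q)}$ for $q\in\{\frac12,1,2\}$ and $0<\eta\le1$.
- **(O3)** For all deterministic sequences $\theta_k\to\theta$ and $0\le\eta_k\to0$, we have $X^{\eta_k}(\theta_k,s)\to X^0(\theta,s)$ for almost every $s$.

Call order $j$ *averaged* if $\sum_k\gamma_k^2\eta_k^{-j}<\infty$, and *lost* if $\sum_k(\gamma_k\eta_k^j)^{1/2}<\infty$.

**Proposition 4.1 (DSGD).** Assume (O1) and (O2).

1. If every order is averaged, lost or identically zero, then DSGD follows the sum of the $b_j$ over the averaged orders.
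2. If $\gamma_k\asymp\eta_k^j$ for some $1\le j\le\ell$, then almost surely DSGD does not converge to an interior point of $\Theta$ at which $b_j\neq0$.

*Proof of 1.* Write $Z_k:=X_j^{\eta_k}(\theta_k,s_k)$, and let $\mathcal F_k$ be generated by the samples up to step $k$. If $j$ is averaged, (O2) with $q=2$ shows that the martingale $\sum_k\gamma_k(Z_k-\mathbb E[Z_k\mid\mathcal F_{k-1}])$ is bounded in $L^2$. It converges almost surely, so (O1) gives $\operatorname{err}(Z_k-b_j(\theta_k))=0$.

If $j$ is lost, (O2) with $q=\frac12$ gives $\mathbb E\sum_k(\gamma_k\|Z_k\|)^{1/2}<\infty$. Hence $\sum_k\gamma_k\|Z_k\|<\infty$ almost surely, and $\operatorname{err}(Z_k)=0$. Sum over $j$. ∎

A lost order still contributes $b_j$ to the mean of the estimator. That mean, however, is carried by events so rare that the run eventually stops seeing them.

For Adam the relevant field is that of Dereich and Jentzen (2024), formed from the *plain* estimator and independent batches:

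$$v_{\rm Adam}(\theta):=\mathbb E\big[\Psi\big(Y^0(\theta,\xi_0),Y^0(\theta,\xi_1),\dots\big)\big].$$

**Proposition 4.2 (Adam).** Assume (O2) and (O3). Then $v_{\rm Adam}$ is continuous, and diagonalised Adam follows it for every schedule $\eta_k\to0$.

Appendix C proves this and part 2 of Proposition 4.1.

## 5 ESTABLISHING PRE-CONDITIONS

The difficulty is to control the products $\prod_{i\in S}d_i$, whose factors are nested in one another and far from independent. Proofs for this section are in Appendix D.

### 5.1 Bounding Products by an Area Element

For $F_2$ we have $d_1d_2=\frac12\,\mathrm du_2^\eta/\mathrm dz$. So $d_1d_2$ has integral at most $\frac12$, although its height is of order $\eta^{-2}$. If instead two guards cross transversally in the plane, $d_1d_2$ is comparable to the Jacobian determinant of $(u_1^\eta,u_2^\eta)$. In both cases the product is controlled by a minor of the Jacobian of $z\mapsto(z,u^\eta)$. The area element of a graph dominates all such minors at once.

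For a $C^1$ map $x$ on $\mathbb R^n$ let $\mathcal A[x]:=\det(I+\mathbf Jx^\top\mathbf Jx)^{1/2}$. To cover $q=\frac12$ we use wider bumps than the $d_i$:

$$\bar d_i:=\frac1\eta\exp\Big(-\frac{|y_i|}{2\eta}\Big),\qquad x_i^\eta:=y_i+\int_0^{y_i}\frac1\eta\exp\Big(-\frac{|t|}{2\eta}\Big)\,\mathrm dt .$$

Then $|x_i^\eta|\le|y_i|+2$. Since $d_i\le\eta^{-1}\exp(-|y_i|/\eta)$,

$$d_i^{\,q}\le\eta^{1-q}\,\bar d_i\qquad\text{for all }q\ge\tfrac12.\tag{1}$$

**Proposition 5.1 (Area Bound).** Let $F$ be regular and let $\mathcal C$ be a cone. There is a polynomial $p$ such that, for all $z\in\mathbb R^n$ and $0<\eta\le1$,

$$\prod_{i\in\mathcal C}(1+\bar d_i)\le p(z)\cdot\mathcal A\big[(x^\eta_i)_{i\in\mathcal C}\big](z).$$

### 5.2 Limits and Moments

We call a function *definable* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Definable graphs fold only boundedly often, which bounds their area uniformly in $\eta$.

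**Lemma 5.2.** Let $x^\eta:\mathbb R^n\to\mathbb R^{n'}$, $u^\eta:\mathbb R^n\to[0,1]^N$ and $w^\eta:\mathbb R^n\to\mathbb R$ be definable as functions of $(z,\eta)\in\mathbb R^n\times(0,1]$, with each $x^\eta$ of class $C^1$. Suppose that $\|x^\eta\|\le p$ and $|w^\eta|\le p\cdot\mathcal A[x^\eta]$ for a polynomial $p(z)$. Then there is $M$, depending only on $n$ and $p$, such that

$$\sup_\eta\int(1+\|z\|)^{-M}|w^\eta|\,\mathrm dz<\infty .$$

Moreover, $\int h(z,u^\eta)\,w^\eta\,\mathrm dz$ converges as $\eta\to0$ for every continuous $h$ with $|h(z,u)|\le C(1+\|z\|)^{-M}$.

Applying this to the products in Proposition 5.1 yields the pre-conditions.

**Proposition 5.3.** Regular programs satisfy (O1)–(O3). The fields $b_j$ are Lipschitz, $b_0=\mathbb E_s[X^0]$, and $b_0+\dots+b_\ell=\nabla g$.

### 5.3 Concluding the Classification

For $\gamma_k\asymp1/k$ and $\eta_k\asymp k^{-a}$, order $j$ is averaged exactly when $aj<1$ and lost exactly when $aj>1$. Propositions 4.1, 4.2 and 5.3 therefore give our main result.

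**Theorem 5.4 (What Diagonalisation Computes).** Let $F$ be regular with nesting depth $\ell$. In parts 1 and 2 let $\gamma_k\asymp1/k$ and $\eta_k\asymp k^{-a}$ with $a>0$.

1. If $1/a\notin\{1,\dots,\ell\}$, then DSGD follows $\sum_{j<1/a}b_j$.
2. If $1/a=j\in\{1,\dots,\ell\}$, then almost surely DSGD does not converge to an interior point at which $b_j\ne0$.
3. For all step sizes as in Section 2 and every schedule $\eta_k\to0$, diagonalised Adam follows $v_{\rm Adam}$, the Adam field of the plain estimator.

#### 5.3.1 Discussion

**Sharpness of the Exponent $1/\ell$.** In Example 1.1 we have $b_0=\theta$ and $b_\ell=-\mathcal N(\theta)$, and the other orders are identically zero. By Proposition 4.1 and Lemma 2.2, DSGD converges to $\theta^*$ for $a<1/\ell$ and to $0$ for $a>1/\ell$. For $a=1/\ell$ it converges to no interior point.

The failure for $a>1/\ell$ is not caused by the projection. Since $\theta_k\to0$, the projection acts only finitely often. By the Markov property, there are a starting point and a shift of the schedules for which, with positive probability, the unprojected run stays in $\Theta$ and converges to $0$. Now $g'(0)\ne0$, and $F_\ell$ is safe in the sense of Wagner et al. Their correctness theorem therefore fails for every exponent above $1/\ell$.

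**The Limit of Adam.** Suppose the $r$-th coordinate of $X^0$ is $\theta^{(r)}+s^{(r)}$ with $s^{(r)}$ standard normal. In that coordinate the arguments $y_i$ of $\Psi$ are independent normals with mean $\theta^{(r)}$ and variance $1/B$. The denominator of $\Psi$ depends only on the $|y_i|$, and

$$\mathbb E\big[y_i\bigm||y_0|,|y_1|,\dots\big]=|y_i|\tanh\big(B\theta^{(r)}|y_i|\big).\tag{2}$$

So $v^{(r)}_{\rm Adam}(\theta)$ has the sign of $\theta^{(r)}$. By Lemma 2.2, Adam converges to $0$ in Example 1.1.

**Irregular Programs.** Regularity cannot be dropped from part 1. The program $\frac12z^2-\frac12\mathrm{sg}_1(z^3)$ denotes the same function as $F_1$. Substituting $z=\eta^{1/3}t$ shows that its estimator has second moment $O(\eta^{-1/3})$, so the jump is averaged for all $a<3$. The transitions can thus move. A limiting field nevertheless exists in a weaker sense.

**Proposition 5.5.** Let all primitives of $F$ be polynomials, with no regularity assumed. For all $a>0$ outside a countable set there is a Lipschitz field $v_a$ such that DSGD with $\gamma_k\asymp1/k$ and $\eta_k\asymp k^{-a}$ satisfies

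$$\max_{\min W=k_0}\Big\|\sum_{k\in W}\gamma_k\big(U_k-v_a(\theta_k)\big)\Big\|\longrightarrow0\quad\text{in probability as }k_0\to\infty .$$

## 6 CASE STUDIES

Throughout this section DSGD uses $\gamma_k\asymp1/k$ and $\eta_k\asymp k^{-a}$ with $1/a\notin\{1,\dots,\ell\}$.

**Threshold Networks.** Consider a feed-forward network with $\ell$ layers of Heaviside units, evaluated on finitely many inputs. Its weights and biases are the coordinates of $z=\theta+s$, where $s$ is standard normal and $0\in\Theta$. Let $F=\frac12\|z\|^2+\mathcal L(\text{outputs})$ for an arbitrary primitive $\mathcal L$. Up to a constant, $g$ is a negative ELBO with a standard normal prior. Number the layers from the output, starting at $1$.

**Corollary 6.1.** Whatever the data, under DSGD every parameter in a layer $j>1/a$ converges almost surely to its prior mean $0$. Under diagonalised Adam all parameters do so.

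*Proof.* A cone consists of guards of distinct units at one input. Each contains its own bias with coefficient $1$ and no other bias, so $F$ is regular. Every path from a parameter in layer $j$ to $\mathcal L$ crosses exactly $j$ guards. In that coordinate $r$, only orders $0$ and $j$ are therefore non-zero, and order $0$ equals $\theta^{(r)}+s^{(r)}$. Apply Theorem 5.4, equation (2) and Lemma 2.2. ∎

The `xornet` benchmark of Wagner et al. has this architecture with $\ell=3$. Their exponent $0.2$ keeps all three layers for SGD, but no exponent does so for Adam. This does not contradict their measurements, which concern finite runs at moderate accuracy.

**Arbitrary Dynamics.** The function $[\![F]\!]$ determines $b_0$ and the full sum $\nabla g$. It leaves the partial sums in between free.

**Theorem 6.2 (Universality).** Let $\ell\ge2$ and let $v_1,\dots,v_{\ell-1}$ be polynomial vector fields on $\mathbb R^m$. Take latent variables $(z,t,t')=(\theta,0,0)+s$ with $s$ standard normal in $\mathbb R^{3m}$. There is a regular program $F$ of nesting depth $\ell$ with

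$$[\![F]\!](z,t,t')=\tfrac12\|z\|^2\quad\text{everywhere,}$$

on which DSGD follows $v_j$ whenever $\frac1{j+1}<a<\frac1j$.

The construction is in Appendix E. For instance, the fields $v_j(\theta)=\theta-p_j$ make a single program converge to any prescribed points $p_1,\dots,p_{\ell-1}\in\Theta$, selected by the exponent $a$. Depth two already suffices for gradient ascent or the Lorenz system, although the objective is a smooth, strongly convex quadratic.

## 7 CONCLUDING REMARKS

The accuracy schedule of DSGD decides through how many nested guards a gradient can travel. A fast schedule can fail silently, because the lost terms take their variance with them. Adam with fixed parameters loses every jump term under every vanishing schedule, so the guarantee for DSGD does not transfer to it.

**Limitations and Future Directions.** Our results are asymptotic, assume vanishing step sizes, and are not accompanied by experiments. The explicit fields require regularity. At the transition points we prove non-convergence but do not identify a limit process. We expect that Adam recovers order $j$ if $1-\beta_2$ tends to zero sufficiently faster than $\eta_k^j$, but we have not proved this.

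## A Supplementary Materials for Section 2

*Proof of Lemma 2.2.* Fix $\delta>0$ and put $x_k:=\theta_k^{(r)}-p^{(r)}$. By compactness there is $c>0$ with $v^{(r)}(\theta)\ge c$ whenever $\theta^{(r)}\ge p^{(r)}+\delta$. Almost surely, from some index on, $\gamma_k\le\frac12$, all steps have length at most $\delta$, and all window sums of $\gamma_k(U_k-v(\theta_k))$ have norm at most $\epsilon:=\min(\delta,c/4)$.

Suppose $x_k,\dots,x_{k'}\ge\delta$ beyond this index, and let $T:=\gamma_k+\dots+\gamma_{k'-1}$. These steps split into at most $2T+1$ windows, and the projection raises the $r$-th coordinate at none of them. Hence

$$x_{k'}\le x_k-cT+\epsilon(2T+1)\le x_k+\delta-cT/2 .$$

So every stay above $\delta$ ends. Every later stay begins below $2\delta$ and remains below $3\delta$. As $\delta$ was arbitrary, $\limsup x_k\le0$. The lower bound is symmetric. ∎

## B Supplementary Materials for Section 3

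*Proof of Proposition 3.3.* The modified program has guard functions $G_i-c_i$. Fix a cone $\mathcal C$, sets $A'\subseteq A\subseteq\mathcal C$, and values in $\{0,1\}$ for the bits in $\mathcal C\setminus A'$. By Sard's theorem, almost every $(c_i)_{i\in A}$ is a regular value of $(z,u_{A'})\mapsto(G_i)_{i\in A}$. There are finitely many such choices. Every state is covered by one of them, with $A$ its vanishing guards and $A'$ its fractional bits. ∎

*Proof of Lemma 3.4.* Let $O$ be the set of $z$ with $G_i(z,u^0(z))\ne0$ for all $i$. By induction on $i$, near a point of $O$ both $G_i(\cdot,u^0)$ and, for small $\eta$, $G_i(\cdot,u^\eta)$ have the same constant sign and stay away from $0$. So $O$ is open and the stated limits hold on it.

Suppose $G_i(z,u^0(z))=0$. Then $(z,u^0(z))$ restricts to a state of the cone of $i$ without fractional bits, so $\nabla_zG_i\neq0$ there. Hence the complement of $O$ lies in the zero sets of finitely many non-zero polynomials $G_i(\cdot,u)$ with $u\in\{0,1\}^N$. These sets are null. ∎

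## C Supplementary Materials for Section 4

*Proof of Proposition 4.1, part 2.* The points in question are covered by countably many open balls $V\subseteq\Theta$ with $\inf_V\|b_j\|>0$. Fix one. By (O1) there is $c>0$ with $\mathbb E\|X_j^\eta\|\ge c$ for $\theta\in V$ and small $\eta$.

Let $E:=\{\|X_j^\eta\|>\delta\eta^{-j}\}$. By (O2) with $q=\frac12$,

$$\mathbb E\big[\|X_j^\eta\|\mathbf 1_{E^c}\big]\le(\delta\eta^{-j})^{1/2}\cdot C\eta^{j/2}=C\sqrt\delta .$$

Choose $\delta$ so that this is at most $c/2$. Cauchy–Schwarz and (O2) with $q=2$ give $c/2\le(C\eta^{-j}\,\mathbb P(E))^{1/2}$. Thus $\mathbb P(E)\ge c^2\eta^j/(4C)$.

For $i\neq j$, Markov's inequality bounds $\mathbb P\big(\|X_i^\eta\|>\delta\eta^{-j}/(2\ell)\big)$ by $C\eta^{2j-i}$ if $i<j$, using $q=2$, and by $C\eta^{(i+j)/2}$ if $i>j$, using $q=\frac12$. Both bounds are $o(\eta^j)$. Hence there is $c'>0$ with

$$\mathbb P\big(\|X^\eta\|\ge\delta\eta^{-j}/2\big)\ge c'\eta^j\qquad\text{for }\theta\in V\text{ and small }\eta .$$

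Consider the event that $\theta_k$ converges to a point of $V$. Since $\eta_k^j\asymp\gamma_k$ is not summable, the conditional Borel–Cantelli lemma gives $\limsup\gamma_k\|U_k\|>0$ almost surely on this event. But on it the iterates are eventually interior, so $\gamma_kU_k=\theta_k-\theta_{k+1}\to0$. The event is therefore null. ∎

*Proof of Proposition 4.2.* By Lemma 3.1 of Dereich and Jentzen (2024), $\Psi$ is bounded and $\|\Psi(y)-\Psi(y')\|\le C\sum_i\beta_2^{i/2}\|y_i-y_i'\|$. With $\rho:=\beta_2^{1/4}$ and $\min(1,t)\le\sqrt t$, this gives

$$\|\Psi(y)-\Psi(y')\|\le C\sum_i\rho^i\|y_i-y_i'\|^{1/2}.\tag{3}$$

Boundedness of $\Psi$ also gives $\|\theta_{k+1}-\theta_k\|\le C\gamma_k$.

By (O2) with $q=1$ we have $\mathbb E\|Y^\eta(\theta,\xi)\|\le C$. This extends to $\eta=0$ by (O3) and Fatou's lemma. Let

$$\chi(\delta):=\sup\big\{\mathbb E\|Y^\eta(\theta,\xi)-Y^0(\theta',\xi)\|^{1/2}:\ 0\le\eta\le\delta,\ \|\theta-\theta'\|\le\delta\big\}.$$

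Then $\chi(\delta)\to0$ as $\delta\to0$. Indeed, along any sequence with $\delta\to0$ we may assume by compactness that $\theta$ and $\theta'$ converge. The integrand then tends to $0$ almost surely by (O3), and it is bounded in $L^2$. By (3), $v_{\rm Adam}$ is uniformly continuous.

Fix $L$. For $k>L$ let

$$\tilde U_k:=\Psi\big(Y^0(\theta_{k-L},\xi_k),\dots,Y^0(\theta_{k-L},\xi_{k-L}),0,0,\dots\big).$$

Then $\mathbb E[\tilde U_k\mid\mathcal F_{k-L-1}]=v_L(\theta_{k-L})$ for a function $v_L$ with $\|v_L-v_{\rm Adam}\|\le C\rho^L$, by (3). Along each residue class of $k$ modulo $L+1$, the vectors $\tilde U_k-v_L(\theta_{k-L})$ are bounded martingale differences. Their $\gamma_k$-weighted sum thus converges almost surely, and

$$\operatorname{err}\big(\tilde U_k-v_{\rm Adam}(\theta_k)\big)\le C\rho^L .$$

Next, (3) gives $\|U_k-\tilde U_k\|\le C\sum_i\rho^i\zeta_{k,i}$, where

$$\zeta_{k,i}:=\begin{cases}\|Y_{k-i}-Y^0(\theta_{k-L},\xi_{k-i})\|^{1/2}&i\le L,\\ \|Y_{k-i}\|^{1/2}&i>L.\end{cases}$$

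Given $\mathcal F_{k-i-1}$, each $\zeta_{k,i}$ has second moment at most $C$. Its conditional mean $\bar\zeta_{k,i}$ is therefore at most $C$. For $i\le L$ this mean tends to $0$ as $k\to\infty$, because $\chi$ does.

For each $i$, the partial sums of $\sum_k\gamma_k(\zeta_{k,i}-\bar\zeta_{k,i})$ form a martingale. By Doob's inequality, its oscillation $o_i(k_0)$ beyond index $k_0$ has expectation at most $C(\sum_{k\ge k_0}\gamma_k^2)^{1/2}$. Hence $\sum_i\rho^io_i(k_0)$, which decreases in $k_0$, tends to $0$ almost surely. It follows that $\operatorname{err}(U_k-\tilde U_k)\le C\rho^L$.

The constants do not depend on $L$, so letting $L\to\infty$ finishes the proof. ∎

## D Supplementary Materials for Section 5

*Proof of Proposition 5.1.* All indices range over $\mathcal C$. Let $G_z$ and $G_u$ be the Jacobians of $(G_i)_{i\in\mathcal C}$ in $z$ and $u$. The matrix $G_u$ is strictly triangular. For $z\in\mathbb R^n$ and $u,\kappa,\lambda\in[0,1]^{\mathcal C}$ define

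$$Q:=\operatorname{diag}(\kappa)-G_u\operatorname{diag}(\lambda),\qquad\Delta:=\det\big(G_zG_z^\top+QQ^\top\big)^{1/2},$$

$$\mathrm{res}:=\sum_i\Big[G_i^+(1-u_i)+G_i^-u_i+|G_i|(1-\kappa_i+\lambda_i)+\kappa_iu_i(1-u_i)+\big(u_i(1-u_i)-\lambda_i\big)^+\Big],$$

where $^\pm$ denote positive and negative parts. All summands are non-negative.

*Step 1: $\Delta+\mathrm{res}$ is bounded below.* Suppose both terms vanish. Then $(z,u)$ is a state, and some $\nu\ne0$ satisfies $\nu^\top G_z=0$ and $\nu^\top Q=0$.

- If $G_i\ne0$, then $\kappa_i=1$ and $\lambda_i=0$. Column $i$ of $Q$ is the $i$-th unit vector, so $\nu_i=0$.
- If $u_i$ is fractional, then $\kappa_i=0$ and $\lambda_i>0$, so $\nu^\top\partial G/\partial u_i=0$.

Thus $\nu$ is a linear dependence that Definition 3.1 forbids. Hence $\Delta+\mathrm{res}>0$ everywhere.

A continuous semialgebraic function on a closed semialgebraic set is polynomially bounded (Bochnak et al., 1998, Proposition 2.6.2). Applied to $1/(\Delta+\mathrm{res})$, this gives a positive polynomial $p_0$ with

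$$\Delta+\mathrm{res}\ge1/p_0(z).\tag{4}$$

*Step 2: the smoothing has small residual.* Take $u=u^\eta(z)$, $\kappa_i=1/(1+\bar d_i)$ and $\lambda_i=d_i\kappa_i$. Then $G_i=y_i$ and $\lambda_i\le1-\kappa_i\le\frac12\bar d_i^{1/2}$. With $t=|y_i|/\eta$,

$$\begin{aligned}
y_i^+(1-u_i)+y_i^-u_i&\le\eta\,t\exp(-t)\le\eta,\\
|y_i|(1-\kappa_i+\lambda_i)&\le\sqrt\eta\;t\exp(-t/4)\le2\sqrt\eta,\\
\kappa_iu_i(1-u_i)&=\eta\lambda_i\le\eta,\\
u_i(1-u_i)-\lambda_i&=\lambda_i(\eta+\eta\bar d_i-1)\le\eta .
\end{aligned}$$

Hence $\mathrm{res}\le5N\sqrt\eta$.

*Step 3: $\Delta$ measures the area element.* Write $x=(x_i^\eta)_{i\in\mathcal C}$. The chain rule gives $\mathbf Jy=G_z+G_u\operatorname{diag}(d)\,\mathbf Jy$ and $\mathbf Jy=\operatorname{diag}(\kappa)\,\mathbf Jx$. So $G_z=Q\,\mathbf Jx$. Since $Q$ is triangular,

$$\Delta=|\det Q|\cdot\det\big(\mathbf Jx\,\mathbf Jx^\top+I\big)^{1/2}=\frac{\mathcal A[x]}{\prod_i(1+\bar d_i)} .$$

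If $\Delta\ge1/(2p_0)$, then $\prod_i(1+\bar d_i)\le2p_0\,\mathcal A[x]$. Otherwise (4) and Step 2 give $\bar d_i\le1/\eta\le100N^2p_0^2$, and the claim follows from $\mathcal A[x]\ge1$. ∎

*Proof of Lemma 5.2.* The real exponential field is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapter 3). First, the number of connected components is uniformly bounded in a definable family of sets. Second, a bounded definable function on $(0,1]$ has a limit at $0$.

Let $\Xi(z):=(z,x^\eta(z))$. For each set $I$ of $n$ of its coordinates, let $\Xi_I:\mathbb R^n\to\mathbb R^n$ be the corresponding map and put $J_I:=|\det\mathbf J\Xi_I|$. By the Cauchy–Binet formula, $\mathcal A^2=\sum_IJ_I^2$, where $\mathcal A=\mathcal A[x^\eta]$.

The sets $Z_I(t,\eta):=\{z:\Xi_I(z)=t,\ J_I(z)\neq0\}$ are discrete and form a definable family. Hence they have at most $K$ elements, with $K$ independent of $t$ and $\eta$. For the ball $\mathbb B_R$ of radius $R$ and bounded measurable $\psi$, the area formula reads

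$$\int_{\mathbb B_R}\psi\,J_I\,\mathrm dz=\int_{\mathbb R^n}\ \sum_{z\in Z_I(t,\eta)\cap\mathbb B_R}\psi(z)\ \mathrm dt .\tag{5}$$

Only $t$ with $\|t\|\le R+\max_{\mathbb B_R}p$ contribute.

Take $\psi=1$ and use $\mathcal A\le\sum_IJ_I$. This gives $\int_{\mathbb B_R}|w^\eta|\le C(1+R)^{M-1}$ for an $M$ that depends only on $n$ and $p$. Summing over dyadic shells proves the first claim. It also shows that the tails of that integral are small uniformly in $\eta$.

For the second claim it therefore suffices to integrate over a fixed ball. By the Weierstrass theorem and the bound just proved, we may also assume that $h$ is a polynomial. Take $\psi=h(z,u^\eta)\,w^\eta J_I/\mathcal A^2$, which is definable and bounded on $\mathbb B_R$ uniformly in $\eta$. The left sides of (5) then sum over $I$ to $\int_{\mathbb B_R}h\,w^\eta$.

On the right, the integrand is a sum of at most $K$ terms, which can be listed definably in lexicographic order. For each $t$ it is thus a definable function of $\eta$, bounded uniformly in $t$, and so it converges as $\eta\to0$. Dominated convergence finishes the proof. ∎

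*Proof of Proposition 5.3.* Let $\mathcal D_\theta$ be the density of $z=\phi_\theta(s)$, and put $\omega_\theta(z):=\mathcal D_\theta(z)\,\mathbf J_\theta\phi_\theta(s)^\top$ at $s=\phi_\theta^{-1}(z)$. For every $M$ and every polynomial $p$, uniformly in $\theta$,

$$\mathcal D_\theta(z)\,|p(s)|+\|\omega_\theta(z)\|+\|\partial_\theta\omega_\theta(z)\|\le C(1+\|z\|)^{-M}.\tag{6}$$

To see this, note that $1/\det\mathbf J_s\phi_\theta$ and $\partial s/\partial\theta=-(\mathbf J_s\phi_\theta)^{-1}\mathbf J_\theta\phi_\theta$ are polynomially bounded in $s$, by Assumption 2.1 and Cramer's rule. As $\mathcal D$ is Schwartz, the left side decays faster than any power of $\|s\|$. Finally, $\|z\|$ is polynomially bounded in $s$.

Let $S$ be a chain. By Proposition 5.1 for the cone of its top element, Lemma 5.2 applies to $w^\eta=\prod_{i\in S}\bar d_i$ and to $w^\eta=\prod_{i\in S}d_i$. For $S=\emptyset$ take $x^\eta=0$. The function $h_S$ is continuous and polynomially bounded.

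*(O2).* By (1) and (6),

$$\mathbb E\|X_j^\eta\|^q\le C\eta^{j(1-q)}\sum_{|S|=j}\int(1+\|z\|)^{-M}\prod_{i\in S}\bar d_i\,\mathrm dz\le C\eta^{j(1-q)} .$$

*(O1).* We have

$$\mathbb E[X_j^\eta]=\sum_{|S|=j}\int\omega_\theta(z)\,h_S(z,u^\eta)\prod_{i\in S}d_i\,\mathrm dz .$$

By Lemma 5.2 this converges for each $\theta$. By (6) it is Lipschitz in $\theta$, uniformly in $\eta$. So the convergence is uniform and the limit is Lipschitz.

*(O3).* For almost every $s$, the point $\phi_\theta(s)$ lies in the open set of Lemma 3.4. On that set $\nabla[\![F]\!]_\eta$ converges locally uniformly to the continuous function $\nabla_zf(z,u^0)$.

Lemma 3.4 and dominated convergence also give $b_0=\mathbb E[X^0]$, and show that $g_\eta(\theta):=\mathbb E[[\![F]\!]_\eta(\phi_\theta(s))]$ converges to $g(\theta)$. For fixed $\eta$ the estimator is polynomially bounded, so $\nabla g_\eta=\mathbb E[X^\eta]$. These gradients converge uniformly to $\sum_jb_j$, which is therefore $\nabla g$. ∎

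*Proof of Proposition 5.5.* Take $x^\eta=[\![F]\!]_\eta$, so that $\|\nabla[\![F]\!]_\eta\|\le\mathcal A[x^\eta]$. For $\alpha>0$ the set $T_\alpha:=\{z:\|\nabla[\![F]\!]_\eta(z)\|\le\eta^{-\alpha}\}$ is definable. Lemma 5.2 and (6), neither of which uses regularity, give the limits

$$\mu(\alpha):=\lim_{\eta\to0}\int_{T_\alpha}\frac{\|\nabla[\![F]\!]_\eta\|}{(1+\|z\|)^{M}}\,\mathrm dz,\qquad v^\alpha(\theta):=\lim_{\eta\to0}\int_{T_\alpha}\omega_\theta\,\nabla[\![F]\!]_\eta\,\mathrm dz .$$

As above, the second limit is uniform and Lipschitz in $\theta$. The first integral stays bounded when taken over all of $\mathbb R^n$. The function $\mu$ is monotone, so it has at most countably many discontinuities. Let $\alpha=1/a$ be a point of continuity and put $v_a:=v^\alpha$.

Fix $0<\delta<\alpha$. Split $U_k$ into three parts according to the position of $\phi_{\theta_k}(s_k)$.

- On $T_{\alpha-\delta}$ the conditional second moment is at most $C\eta_k^{-\alpha+\delta}\asymp k^{1-a\delta}$. As in Proposition 4.1, this part differs from $v^{\alpha-\delta}(\theta_k)$ by a sequence with $\operatorname{err}=0$.
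- By Markov's inequality, the complement of $T_{\alpha+\delta}$ has probability at most $C\eta_k^{\alpha+\delta}\asymp k^{-1-a\delta}$. Almost surely it is hit only finitely often.
- The remaining part has expected norm at most $C(\mu(\alpha+\delta)-\mu(\alpha-\delta))+o(1)$. The same bound holds for $\|v^\alpha-v^{\alpha-\delta}\|$.

The constant in the last bound does not depend on $\delta$. Apply Markov's inequality to the remaining part on the longest window that starts at $k_0$. Then let $k_0\to\infty$, and finally $\delta\to0$. ∎

## E Supplementary Materials for Section 6

*Proof of Theorem 6.2.* Put $v_0(\theta):=v_\ell(\theta):=\theta$. Convolution with the standard normal changes a polynomial only by terms of lower degree, so it is a linear bijection on polynomials. Choose polynomial fields $P_j$ with $\mathbb E[P_j(z)]=v_j(\theta)-v_{j-1}(\theta)$ for $1\le j\le\ell$. These differences sum to zero, and hence $\sum_jP_j=0$. Define

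$$F:=\tfrac12\|z\|^2+\sum_{r=1}^m\sum_{j=1}^\ell A_{j,r}\cdot\mathrm{sg}_j(z_rt_r-t_r'),\qquad A_{j,r}:=\sqrt{\pi/2}\;P_j^{(r)}(z)\,(1+z_r^2)^{3/2}\,t_r .$$

Each $A_{j,r}$ is an admissible primitive. All $\mathrm{sg}_j(H)$ with $j\ge1$ denote the same function, and $\sum_jA_{j,r}=0$. So $[\![F]\!]=\frac12\|z\|^2$ and $b_0=v_0$. The guard $z_rt_r-t_r'$ has derivative $-1$ in $t_r'$, so $F$ is regular as in Example 3.2.

Let $\tau_j$ be the $j$-fold iterate of $2\sigma_\eta-1$. For $j\ge1$, the $r$-th coordinate of $X_j^\eta$ is $A_{j,r}\,t_r\,\tau_j'(z_rt_r-t_r')$. The function $\tau_j$ is increasing, takes values in $[-1,1]$, and tends pointwise to the sign function as $\eta\to0$. Averaging over $t_r'$ therefore gives

$$\int\tau_j'(y)\,\mathcal N(z_rt_r-y)\,\mathrm dy\longrightarrow2\mathcal N(z_rt_r),$$

and the integral is at most $2\mathcal N(0)$. Moreover,

$$\int2t^2\,\mathcal N(z_rt)\,\mathcal N(t)\,\mathrm dt=\sqrt{2/\pi}\;(1+z_r^2)^{-3/2}.$$

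By dominated convergence, $b_j(\theta)=\mathbb E[P_j(z)]=v_j(\theta)-v_{j-1}(\theta)$. Hence $b_0+\dots+b_j=v_j$, and Theorem 5.4 applies. ∎
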